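\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Crd}{C_{\mathrm{rd}}}

\title{A short proof of the weak maximum principle\\ on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the weak maximum principle
stated by Ferreira and Torres for the Lagrange problem on a compact
time scale, with unconstrained controls and fixed or free endpoints.
The multipliers are the null vectors of a Gram matrix. If this matrix
were invertible, one contraction would produce a nearby admissible
pair of lower cost. We assume that the data are $C^1$ in the state and
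the control, and that they and their first partial derivatives in
these variables are rd-continuous along continuous states and
rd-continuous controls. The original statement leaves the dependence
on time unspecified, and we show that some such assumption is
necessary. Neither regressivity nor controllability is assumed.

\bigskip

\noindent\textbf{Keywords:} time scales, Lagrange problem, weak
maximum principle, abnormal extremals, Gram matrix, higher-order
Euler-Lagrange equation.

\bigskip

\noindent\textbf{2020 Mathematics Subject Classification:} 49K15, 34N05.
\end{abstract}


\section{Introduction}

Hilger's calculus on time scales \cite{BP,Hilger} treats differential
and difference equations in a single formalism. Its variational theory
began with the work of Bohner \cite{Bohner} and of Hilscher and Zeidan
\cite{HZ04} on the basic problem. Ferreira and Torres \cite{FT} went on
to the Lagrange problem
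\begin{equation}
\label{eq:P}
\begin{gathered}
J[y,u]=\int_a^b L(t,y(t),u(t))\,\Delta t\longrightarrow\min,\\
y^\Delta(t)=\varphi(t,y(t),u(t)),\\
y(a)\in y_a+E_a,\qquad y(b)\in y_b+E_b .
\end{gathered}
\end{equation}
Here $E_a$ and $E_b$ are linear subspaces of the state space $\R^n$.
In \cite{FT} each of them is $\{0\}$ (fixed endpoint) or $\R^n$ (free
endpoint). The main theorem of that paper, \cite[Theorem~3]{FT}, is a
weak maximum principle for \eqref{eq:P}, from which the Euler-Lagrange
equation for higher-order delta derivatives is deduced.

The difficulty of the theorem lies in finding pairs to compare with
the minimizer, since they must satisfy both a nonlinear equation and
the boundary conditions. The argument in \cite{FT} takes for granted
that every variation $u_\ast+\varepsilon\omega$ of the control gives
such a pair. Already for $\varphi=u$ with fixed endpoints, this is true
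only when $\int_a^b\omega\,\Delta t=0$. That argument is therefore
incomplete.

The closest later result is that of Hilscher and Zeidan
\cite[Theorem~9.4]{HZ09}. Their approach goes through feasible
families, the first variation and a generalized Dubois-Reymond lemma.
Their theorem assumes regressivity, that is, invertibility of
$I+\mu\varphi_y$ (see also its application in \cite{FMT}). Bourdin and
Tr\'elat \cite{BT} prove a strong maximum principle for measurable
controls. They use the Lebesgue $\Delta$-measure, a nonlinear
Cauchy-Lipschitz theory, needle variations and Ekeland's principle.
Bohner, Kenzhebaev, Lavrova and Stanzhytskyi \cite{BKLS} combine
packages of needle variations with a multiplier rule and a compactness
argument, under a condition on the graininess (see \cite{BST}). All
these papers also treat control constraints, which \eqref{eq:P} does
not have.

For $\T=[a,b]$ there are two familiar short routes, and each rests on
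substantial earlier theorems. One first shows that the solution of the
nonlinear equation exists and depends smoothly on the control, and
then applies the surjective mapping theorem to the endpoint map
\cite[\S2.2.2]{Trelat}. The other invokes the Lagrange multiplier rule
in Banach spaces, and then identifies the abstract multiplier with a
function \cite{IT}.

Our proof needs neither. We start from the solutions of the adjoint
equation, which form a finite-dimensional space, and measure by a
nonnegative quadratic form how far each is from satisfying the
remaining conditions. The theorem says that this form is degenerate.
If it were an inner product, the adjoint solutions themselves would
supply the variations. A single fixed point would then satisfy the
dynamics, meet the boundary conditions and lower the cost. The
nonlinear equation is never solved for a prescribed control, and no
solution is differentiated with respect to a parameter. Apart from
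linear algebra and elementary calculus, the only theorem used is
Banach's contraction principle. Normal and abnormal minimizers, and
all the boundary conditions, are handled together.

The ingredients are classical. The quadratic form is Kalman's
controllability Gramian \cite{Kalman}, with the cost and the initial
state included. Iteration with a right inverse of the linearization
goes back to Lyusternik \cite{Lyusternik} and Graves \cite{Graves},
and is a standard way to prove local controllability \cite{Coron}. The
weighted norms in Lemma~\ref{lem:linear} are Bielecki's
\cite{Bielecki}. Our contribution is to arrange them into a direct
proof that works on every compact time scale.

Section~\ref{sec:prel} fixes the notation and the facts we use. The
maximum principle is stated and proved in \S\ref{sec:lagrange}, and
the higher-order Euler-Lagrange equation is recovered in
\S\ref{sec:higher}. Section~\ref{sec:examples} contains two examples
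concerning the hypotheses.


\section{Time scales and preliminary results}
\label{sec:prel}

Throughout, $\T$ is a compact subset of $\R$ with
$a=\min\T<b=\max\T$. The jump operators are
$\sigma(t)=\inf\{s\in\T:s>t\}$ and $\rho(t)=\sup\{s\in\T:s<t\}$, with
$\sigma(b)=b$ and $\rho(a)=a$. We write $\mu(t)=\sigma(t)-t$,
$g^\sigma=g\circ\sigma$ and $\T^k=\T\cap[a,\rho(b)]$. For a continuous
function $g$ and $t\in\T^k$, the delta derivative $g^\Delta(t)$ is
$(g^\sigma(t)-g(t))/\mu(t)$ if $\mu(t)>0$. If $\mu(t)=0$, it is the
limit of the difference quotients at $t$, when this exists.

A function is \emph{rd-continuous} if it is continuous wherever
$\sigma(t)=t$ and has a finite left limit wherever $\rho(t)=t>a$. Such
functions form a Banach space $\Crd$ under the supremum norm
$\|\cdot\|$. By $\Crd^1$ we mean the continuous functions with an
rd-continuous delta derivative; the norm of the derivative is taken
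over $\T^k$. Euclidean norms and the associated matrix norms are
written $|\cdot|$.

We use the following elementary facts \cite[Chapter~1]{BP}. The
function $\sigma$ is rd-continuous, and hence so is $g^\sigma$ for
continuous $g$. The product rule is
$(gh)^\Delta=g^\Delta h+g^\sigma h^\Delta$. For $g\in\Crd$, the
function $t\mapsto\int_a^t g\,\Delta\tau$ has delta derivative $g$ on
$\T^k$, and integration of $h^\Delta$ gives the increment of
$h\in\Crd^1$. The integral is linear and monotone, and
$|\int g|\le\int|g|$. In particular, for $g\in\Crd$,
\begin{equation}
\label{eq:zero}
\int_a^b|g|^2\,\Delta t=0\quad\Longrightarrow\quad g=0\ \text{ on }\T^k,
\end{equation}
because $\int_a^t|g|^2\Delta\tau$ then vanishes identically and can be
differentiated.

We also need to solve a linear equation forward and its adjoint
backward. This is well known. We include a proof to make clear that
regressivity plays no role.

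\begin{lem}
\label{lem:linear}
Let $P$ be an rd-continuous $n\times n$ matrix function. For
$c\in\R^n$ and $g\in\Crd(\T;\R^n)$, each of the problems
\[
\eta^\Delta=P\eta+g,\quad\eta(a)=c;\qquad\qquad
\psi^\Delta=-\psi^\sigma P-g,\quad\psi(b)=c
\]
(for columns and for rows, respectively) has a unique solution in
$\Crd^1$. The solution is a bounded linear function of $(c,g)$ for the
supremum norm.
\end{lem}

\begin{proof}
The problems are equivalent to the following equations for continuous
functions:
\begin{align*}
\eta(t)-\int_a^tP\eta\,\Delta\tau&=c+\int_a^t g\,\Delta\tau,\\
\psi(t)-\int_t^b\psi^\sigma P\,\Delta\tau&=c+\int_t^b g\,\Delta\tau .
\end{align*}
Fix $\lambda>\|P\|$. The delta derivative of $e^{\pm\lambda t}$ is the
average of the ordinary derivative over $[t,\sigma(t)]$. Hence
$\lambda e^{\lambda t}\le(e^{\lambda t})^\Delta$ and
$\lambda e^{-\lambda\sigma(t)}\le-(e^{-\lambda t})^\Delta$, and so
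\[
\int_a^te^{\lambda\tau}\Delta\tau\le\frac{e^{\lambda t}}{\lambda},
\qquad
\int_t^be^{-\lambda\sigma(\tau)}\Delta\tau\le\frac{e^{-\lambda t}}{\lambda}.
\]
Use the norms $\max e^{-\lambda t}|\eta(t)|$ and
$\max e^{\lambda t}|\psi(t)|$, both equivalent to the supremum norm.
In each equation the operator on the left has the form $I-K$, where
$K$ has norm at most $\|P\|/\lambda<1$. It therefore has the bounded
inverse $\sum_{j\ge0}K^j$.
\end{proof}


\section{Main results}
\label{sec:main}

Let $L:\T\times\R^n\times\R^m\to\R$ and
$\varphi:\T\times\R^n\times\R^m\to\R^n$. We abbreviate $z=(y,u)$ and
$f=(L,\varphi)$, and make the following assumption.
\begin{itemize}
\item[(A)] For each $t$, the function $f(t,\cdot)$ is of class $C^1$.
The functions $f(t,y(t),u(t))$ and $f_z(t,y(t),u(t))$ are
rd-continuous whenever $y$ is continuous and $u$ is rd-continuous.
\end{itemize}

\begin{rem}
Assumption (A) holds if $f$ and $f_z$ are continuous, or more
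generally if they are continuous functions of $(t,\sigma(t),y,u)$.
Only its first sentence is written in \cite{FT}, although $f_z$ is
integrated there. Example~\ref{ex:time} shows that the maximum
principle is false with that sentence alone. Conditions like the
second sentence are customary; compare \cite[\S8.2]{BP} and
\cite[\S3]{FMT}.
\end{rem}


\subsection{The Lagrange problem}
\label{sec:lagrange}

\begin{defin}
\label{def:min}
A pair $(y,u)\in\Crd^1\times\Crd$ is \emph{admissible} if it satisfies
the dynamic equation of \eqref{eq:P} on $\T^k$ and the boundary
conditions. An admissible pair $z_\ast=(y_\ast,u_\ast)$ is a
\emph{weak local minimizer} if, for some $\delta>0$, no admissible
pair with
\[
\|y-y_\ast\|+\|y^\Delta-y_\ast^\Delta\|+\|u-u_\ast\|<\delta
\]
has $J[y,u]<J[y_\ast,u_\ast]$.
\end{defin}

Adjoint variables are row vectors, and the Hamiltonian is
\[
H(t,y,u,\psi_0,\psi^\sigma)=\psi_0L(t,y,u)+\psi^\sigma\varphi(t,y,u).
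\]

\begin{thm}[Weak maximum principle]
\label{thm:main}
Assume \textup{(A)}, and let $(y_\ast,u_\ast)$ be a weak local
minimizer of \eqref{eq:P}. Then there are a constant $\psi_0\ge0$ and
a function $\psi\in\Crd^1(\T;\R^n)$, with $(\psi_0,\psi(b))\ne0$, such
that
\begin{equation}
\label{eq:ham}
y_\ast^\Delta=H_{\psi^\sigma},\qquad\psi^\Delta=-H_y,\qquad H_u=0
\end{equation}
at every $t\in\T^k$, and
\begin{equation}
\label{eq:trans}
\psi(a)\perp E_a,\qquad\psi(b)\perp E_b .
\end{equation}
The derivatives of $H$ are evaluated at
$(t,y_\ast(t),u_\ast(t),\psi_0,\psi^\sigma(t))$.
\end{thm}

\begin{rem}
Condition \eqref{eq:trans} is void at a fixed endpoint, and says that
$\psi$ vanishes at a free one. Thus we obtain every conclusion of
\cite[Theorem~3]{FT}. Two hypotheses made there are not needed: that
$m\le n$, and that every control has a trajectory.
\end{rem}

From now on, derivatives of $f$, $L$ and $\varphi$ written without
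arguments are evaluated at $(t,z_\ast(t))$. For $h=(\eta,\omega)$ with
$\eta$ continuous and $\omega$ rd-continuous, consider the Taylor
remainder
\[
R(h)(t)=f(t,z_\ast(t)+h(t))-f(t,z_\ast(t))-f_z\,h(t).
\]
It is rd-continuous by (A), and $R(0)=0$.

\begin{lem}
\label{lem:rem}
Assume \textup{(A)}. For every $\varepsilon>0$ there is $\theta>0$
such that $\|R(h)-R(\tilde h)\|\le\varepsilon\|h-\tilde h\|$ whenever
$\|h\|,\|\tilde h\|\le\theta$.
\end{lem}

\begin{proof}
By the mean value inequality, it suffices to show that
\[
D(t,v)=f_z(t,z_\ast(t)+v)-f_z(t,z_\ast(t))
\]
tends to $0$ as $v\to0$, uniformly in $t$. (For continuous $f_z$ this
is just uniform continuity on compact sets.) Suppose instead that
$|D(t_j,v_j)|\ge\gamma>0$ with $v_j\to0$. Since each $D(t,\cdot)$ is
continuous, no point occurs infinitely often among the $t_j$. We may
thus assume that $(t_j)$ is strictly monotone. Linear interpolation
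gives a continuous function $v$ with $v(t_j)=v_j$ for even $j$ and
$v(t_j)=0$ for odd $j$. Then $D(t,v(t))$ has no limit along $(t_j)$.
This is impossible, because it is rd-continuous by (A).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first equation of \eqref{eq:ham} is the dynamic equation of
\eqref{eq:P}, so it holds by admissibility.

\medskip
\noindent\emph{Step 1: a quadratic form.}
Let $V$ be the vector space of pairs
$p=(\psi_0,\psi)\in\R\times\Crd^1$ with
\begin{equation}
\label{eq:adj}
\psi^\Delta=-\psi_0L_y-\psi^\sigma\varphi_y,\qquad\psi(b)\perp E_b .
\end{equation}
By Lemma~\ref{lem:linear}, $p\mapsto(\psi_0,\psi(b))$ is an
isomorphism of $V$ onto $\R\times E_b^\perp$. For $p\in V$, let
$\xi_p$ be the orthogonal projection of $\psi(a)^{\mathsf T}$ onto
$E_a$, and let
$\omega_p=(\psi_0L_u+\psi^\sigma\varphi_u)^{\mathsf T}\in\Crd$. Put
\begin{equation}
\label{eq:gram}
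\langle p,q\rangle=\xi_p\cdot\xi_q+\int_a^b\omega_p\cdot\omega_q\,\Delta t .
\end{equation}
If $\langle p,p\rangle=0$ for some $p\ne0$, then $\psi(a)\perp E_a$,
and $H_u=\omega_p^{\mathsf T}=0$ on $\T^k$ by \eqref{eq:zero}. In that
case $p$ or $-p$ has all the required properties. Suppose, for a
contradiction, that there is no such $p$. Then \eqref{eq:gram} is an
inner product on the finite-dimensional space $V$.

\medskip
\noindent\emph{Step 2: the variations.}
Given $g=(g_0,g_1)\in\Crd(\T;\R\times\R^n)$, there is a unique
$q\in V$ with
\begin{equation}
\label{eq:q}
\langle p,q\rangle+\int_a^b(\psi_0g_0+\psi^\sigma g_1)\,\Delta t=0
\qquad\text{for all }p=(\psi_0,\psi)\in V.
\end{equation}
Define $Sg=(\eta,\omega_q)$, where $\eta$ solves
\begin{equation}
\label{eq:eta}
\eta^\Delta=\varphi_y\eta+\varphi_u\omega_q+g_1,\qquad
\eta(a)=\xi_q\in E_a .
\end{equation}
By \eqref{eq:q}, the coordinates of $q$ in an orthonormal basis of $V$
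are bounded linear functionals of $g$. Hence, by
Lemma~\ref{lem:linear} and \eqref{eq:eta}, $S$ is linear and there is
$M>0$, independent of $g$, with
\begin{equation}
\label{eq:bound}
\|\eta\|+\|\eta^\Delta\|+\|\omega_q\|\le M\|g\| .
\end{equation}
For any $p\in V$, the product rule, \eqref{eq:adj} and \eqref{eq:eta}
give
\[
(\psi\eta)^\Delta+\psi_0(L_y\eta+L_u\omega_q+g_0)
=\omega_p\cdot\omega_q+\psi_0g_0+\psi^\sigma g_1 .
\]
Integrating, and using $\psi(a)\eta(a)=\xi_p\cdot\xi_q$ and
\eqref{eq:q}, we find
\[
\psi(b)\eta(b)+\psi_0\int_a^b(L_y\eta+L_u\omega_q+g_0)\,\Delta t=0 .
\]
Since $(\psi_0,\psi(b))$ is arbitrary in $\R\times E_b^\perp$, this
means that
\begin{equation}
\label{eq:end}
\eta(b)\in E_b,\qquad\int_a^b(L_y\eta+L_u\omega_q+g_0)\,\Delta t=0 .
\end{equation}

\medskip
\noindent\emph{Step 3: a pair of lower cost.}
Take $\delta$ from Definition~\ref{def:min}, and $\theta$ from
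Lemma~\ref{lem:rem} with $\varepsilon=1/(2M)$. Fix $s>0$ with
$2Ms<\min\{\delta,\theta\}$. On the ball $\|g\|\le2s$ of $\Crd$, the
map
\[
g\longmapsto R(Sg)+(s,0)
\]
has Lipschitz constant at most $1/2$, and its value at $0$ has norm
$s$. It therefore maps the ball into itself and has a fixed point $g$.
Write $Sg=(\eta,\omega_q)$ and $(y,u)=z_\ast+Sg$. The two components
of the fixed point equation are
\begin{align*}
L(t,y,u)-L(t,y_\ast,u_\ast)&=L_y\eta+L_u\omega_q+g_0-s,\\
\varphi(t,y,u)-\varphi(t,y_\ast,u_\ast)&=\varphi_y\eta+\varphi_u\omega_q+g_1 .
\end{align*}
By \eqref{eq:eta}, the second says that $y^\Delta=\varphi(t,y,u)$ on
$\T^k$. As $\eta(a)\in E_a$ and $\eta(b)\in E_b$, the pair $(y,u)$ is
admissible. By \eqref{eq:end}, the first integrates to
\[
J[y,u]=J[y_\ast,u_\ast]-s(b-a).
\]
By \eqref{eq:bound}, the distance in Definition~\ref{def:min} is at
most $2Ms<\delta$. This contradicts the minimality of
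$(y_\ast,u_\ast)$.
\end{proof}

\begin{rem}
Step~1 describes all the multipliers. Up to sign, they are the nonzero
null vectors of the Gram matrix of \eqref{eq:gram}, whose order is
$1+n-\dim E_b$. If $y(b)$ is free, then $\psi(b)=0$, so $\psi_0\ne0$
and the multiplier is unique up to a positive factor.
\end{rem}


\subsection{The higher-order problem}
\label{sec:higher}

Let $r\ge1$, $b'=\rho^{r-1}(b)$ and $\T'=\T\cap[a,b']$. Consider
\begin{equation}
\label{eq:HO}
\int_a^{b'}L\bigl(t,y(t),y^\Delta(t),\dots,y^{\Delta^r}(t)\bigr)\,\Delta t
\longrightarrow\min,
\end{equation}
where each of $y^{\Delta^i}(a)$ and $y^{\Delta^i}(b')$, $0\le i<r$, is
either prescribed or free. Here $y^{\Delta^{i+1}}$ is the derivative
of $y^{\Delta^i}$ on its domain, the time scale
$\T\cap[a,\rho^i(b)]$, and we require
$y^{\Delta^{r-1}}\in\Crd^1(\T')$. Weak local minimality refers to the
norm $\sum_{i=0}^r\|y^{\Delta^i}\|$. We write $L=L(t,x,u)$ with
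$x=(y^0,\dots,y^{r-1})$. In the rest of this subsection, $\sigma$ and
all intervals refer to $\T'$.

Because Theorem~\ref{thm:main} allows partly fixed endpoints, it
applies directly to \eqref{eq:HO} and gives the equation of
\cite[Theorem~4]{FT}. The reduction and the idea for proving
$\psi_0\ne0$ come from \cite{FMT,FT}. The condition
$(\psi_0,\psi(b'))\ne0$ shortens the latter argument.

\begin{thm}
\label{thm:HO}
Suppose that $\T$ has at least $2r$ points and that $L$ satisfies
\textup{(A)} on $\T'$, with state $x$. If $y_\ast$ is a weak local
minimizer of \eqref{eq:HO}, there are
$\psi^0,\dots,\psi^{r-1}\in\Crd^1(\T';\R^n)$ such that, along $y_\ast$
and for all $t\in(\T')^k$,
\begin{align*}
\psi^{r-1}(\sigma(t))&=-L_u,\\
\psi^i(\sigma(t))&=\psi^i(a)-\int_a^{\sigma(t)}
\bigl[L_{y^i}+\psi^{i-1}(\sigma(\tau))\bigr]\Delta\tau,\qquad 0\le i<r,
\end{align*}
where $\psi^{-1}=0$. Moreover, $\psi^i(\alpha)=0$ whenever
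$\alpha\in\{a,b'\}$ and $y^{\Delta^i}(\alpha)$ is free.
\end{thm}

\begin{proof}
Consider \eqref{eq:P} on $\T'$, with state $x$, dynamics
$\varphi=(y^1,\dots,y^{r-1},u)$, and the subspaces spanned by the free
coordinates at each end. Given an admissible pair $(x,u)$, integrate
$y^{r-1}$ successively $r-1$ times, from the initial values
$y^{r-2}(a),\dots,y^0(a)$. This gives a competitor $y$ in
\eqref{eq:HO} with the same cost, and $(x,u)\mapsto y$ is linear and
bounded. So the pair defined by $y_\ast$ is a weak local minimizer,
and Theorem~\ref{thm:main} gives multipliers with
\[
(\psi^i)^\Delta=-\psi_0L_{y^i}-(\psi^{i-1})^\sigma,\qquad
(\psi^{r-1})^\sigma=-\psi_0L_u ,
\]
and with the stated values at the free endpoints. If $\psi_0\ne0$, we
divide by $\psi_0$ and integrate to obtain the result.

Suppose that $\psi_0=0$. Observe that if $\tau<b'$ and $w\in\Crd^1$
has $w^\sigma=0$ on $[\tau,b')$, then $w=0$ on $[\sigma(\tau),b']$,
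because $\sigma([\tau,b'))$ is dense in that interval. Hence also
$w^\Delta=0$ on $[\sigma(\tau),b')$. Since $\T'$ has at least $r+1$
points, $\sigma^{r-1}(a)<b'$. We can therefore apply the observation
successively to $w=\psi^{r-j}$ and $\tau=\sigma^{j-1}(a)$, for
$j=1,\dots,r$. It follows that every $\psi^i(b')$ vanishes, contrary
to $(\psi_0,\psi(b'))\ne0$.
\end{proof}


\section{Two examples}
\label{sec:examples}

The first example shows that the second sentence of (A) cannot be
omitted, nor even restricted to $y\in\Crd^1$.

\begin{ex}
\label{ex:time}
Let $\T=[0,1]$, $n=m=1$ and $\varphi=0$, with both endpoints free.
Choose a smooth function $\beta$ supported in $[1,2]$ with integral
$1$, and put
\[
L(t,y,u)=y^{-1}\beta(t/y^2)-y\quad(y\ne0),\qquad L(t,0,u)=0 .
\]
The term containing $\beta$ vanishes unless $0<y^2\le t\le2y^2$. Thus
$L$ is smooth in $(y,u)$ for each $t$, and jointly smooth away from
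$(t,y)=(0,0)$. A $C^1$ function with $y(0)=0$ satisfies $2y(t)^2<t$
for small $t>0$. So $L$ and $L_y$ are continuous along every $C^1$
function $y$.

Admissible states are constant, and $J=y-y=0$ when $y^2\le1/2$. Hence
the zero pair is a weak local minimizer. Along it $L_y=-1$, and the
adjoint equation is $\psi'=\psi_0$. Together with $\psi(0)=\psi(1)=0$,
this forces $\psi_0=0$ and $\psi\equiv0$.
\end{ex}

The second example illustrates Theorem~\ref{thm:main} when
regressivity fails.

\begin{ex}
Let $\T=\{0,1,2\}$, $n=m=1$, $L=tu$ and $\varphi=u^2-y$, with $y(0)$
free and $y(2)=0$. Then $y(2)=u(1)^2$ and $J=u(1)$, so the zero pair
is a minimizer. Here $1+\mu\varphi_y=0$ on $\T^k$. Equation
\eqref{eq:adj} gives $\psi(0)=\psi(1)=0$ and leaves $\psi(2)$
arbitrary. We have $\xi_p=0$ and $\omega_p(t)=\psi_0t$, so that
$\langle p,p\rangle=\psi_0^2$. Every multiplier is therefore abnormal
($\psi_0=0$) and is nonzero only at $b$. In particular, a free initial
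state does not imply normality, so that case must be removed from
\cite[Proposition~1]{FT} unless a further hypothesis is made.
\end{ex}


\section{Conclusion}

Under assumption (A), the weak maximum principle on a compact time
scale is the statement that the form \eqref{eq:gram} is degenerate at
a weak local minimizer. After two elementary lemmas, this follows from
one use of the product rule and one contraction. The proof stays
within rd-continuous controls, gives the conditions at every point of
$\T^k$, and covers abnormal and nonregressive problems without
separate cases. It uses that the control may be varied in every
direction. For control constraints and the pointwise maximization of
$H$, we refer to \cite{BKLS,BT}.


\begin{thebibliography}{99}

\bibitem{Bielecki}
A. Bielecki, Une remarque sur la m\'ethode de
Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations
diff\'erentielles ordinaires, Bull. Acad. Polon. Sci. Cl. III
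\textbf{4} (1956), 261--264.

\bibitem{Bohner}
M. Bohner, Calculus of variations on time scales, Dynam. Systems Appl.
\textbf{13} (2004), 339--349.

\bibitem{BKLS}
M. Bohner, K. Kenzhebaev, O. Lavrova and O. Stanzhytskyi, Pontryagin's
maximum principle for dynamic systems on time scales, J. Difference
Equ. Appl. \textbf{23} (2017), 1161--1189.

\bibitem{BP}
M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales},
Birkh\"auser, Boston, 2001.

\bibitem{BST}
L. Bourdin, O. Stanzhytskyi and E. Tr\'elat, Addendum to Pontryagin's
maximum principle for dynamic systems on time scales,
arXiv:1803.02814.

\bibitem{BT}
L. Bourdin and E. Tr\'elat, Pontryagin maximum principle for finite
dimensional nonlinear optimal control problems on time scales, SIAM J.
Control Optim. \textbf{51} (2013), 3781--3813.

\bibitem{Coron}
J.-M. Coron, \emph{Control and Nonlinearity}, Amer. Math. Soc.,
Providence, RI, 2007.

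\bibitem{FMT}
R. A. C. Ferreira, A. B. Malinowska and D. F. M. Torres, Optimality
conditions for the calculus of variations with higher-order delta
derivatives, arXiv:1008.1504.

\bibitem{FT}
R. A. C. Ferreira and D. F. M. Torres, Necessary optimality conditions
for the calculus of variations on time scales, arXiv:0704.0656.

\bibitem{Graves}
L. M. Graves, Some mapping theorems, Duke Math. J. \textbf{17} (1950),
111--114.

\bibitem{Hilger}
S. Hilger, Analysis on measure chains---a unified approach to
continuous and discrete calculus, Results Math. \textbf{18} (1990),
18--56.

\bibitem{HZ04}
R. Hilscher and V. Zeidan, Calculus of variations on time scales: weak
local piecewise $C^1_{\mathrm{rd}}$ solutions with variable endpoints,
J. Math. Anal. Appl. \textbf{289} (2004), 143--166.

\bibitem{HZ09}
R. Hilscher and V. Zeidan, Weak maximum principle and accessory
problem for control problems on time scales, Nonlinear Anal.
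\textbf{70} (2009), 3209--3226.

\bibitem{IT}
A. D. Ioffe and V. M. Tihomirov, \emph{Theory of Extremal Problems},
North-Holland, Amsterdam, 1979.

\bibitem{Kalman}
R. E. Kalman, Contributions to the theory of optimal control, Bol.
Soc. Mat. Mexicana (2) \textbf{5} (1960), 102--119.

\bibitem{Lyusternik}
L. A. Lyusternik, On conditional extrema of functionals (Russian),
Mat. Sb. \textbf{41} (1934), 390--401.

\bibitem{Trelat}
E. Tr\'elat, \emph{Control in Finite and Infinite Dimension},
arXiv:2312.15925.

\end{thebibliography}

\end{document}
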